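# A Direct Proof of Semiparametric Efficiency for Interval-Censored Data with Inaccurate Diagnoses and a Terminal Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Zeng and Wang (2026) proposed a shared random-effect Cox model for death and an interval-censored disease that is diagnosed with error. Their main theorem states that the nonparametric maximum likelihood estimator of the Euclidean parameter is asymptotically normal and efficient. We give a self-contained proof built on two elementary arguments. A single stability inequality yields identifiability, a sufficient convergence rate and nonsingular information. Averaging over the intervals on which the estimated cumulative hazard is constant then turns the Kuhn–Tucker inequalities into score equations. Neither the cube-root rate nor a differentiable least favorable direction is needed. The theorem is false under its printed conditions alone, as two examples show, so we add one condition on the covariate paths and the monitoring design.

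*Keywords:* Diagnosis accuracy; Interval censoring; Nonparametric likelihood; Semiparametric efficiency; Shared frailty.

## 1. Introduction

When a chronic disease is detected at periodic examinations, its onset is known only up to an interval. The nonparametric maximum likelihood estimator (NPMLE) of the cumulative hazard then converges slowly and lies on the boundary of its parameter space. Huang (1996) showed that the regression coefficients of the Cox model are nevertheless estimated efficiently from current status data. Zeng, Mao and Lin (2016) allowed general examination schedules and time-varying covariates, and Gao et al. (2019) linked several right- and interval-censored events through random effects.

Deng, Zeng and Wang (2026), hereafter DZW, extended this theory to inaccurate diagnoses in the presence of a terminal event. Theirs is the only proof we know for this model. It takes identifiability from Elbers and Ridder (1982), bounds the estimator by a partition argument, and obtains consistency along subsequences. An $n^{-1/3}$ rate is derived from a general rate theorem and the inverse mapping theorem. Two further lemmas establish injectivity of the score operators. The existence and differentiability of the least favorable direction are referred to Gao et al. (2019).

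This paper takes a more direct route. We first bound the parameter error by the $L_2$ distance of the likelihood ratio from one. This bound replaces the identifiability, injectivity and inverse mapping arguments. It also gives consistency and an $o_p(n^{-1/4})$ rate in one step. We then show that the NPMLE nearly solves the score equation in every direction of bounded variation. For a monotone direction, the Kuhn–Tucker conditions bound the score from above, and Chebyshev's covariance inequality bounds it from below. The only empirical process input is the Donsker property of classes indexed by monotone functions.

Several ingredients have precedents. Oakes (1989) identified frailty distributions from the dependence between two events, and the correction for misdiagnosis is that of Rogan and Gladen (1978). The comparison hazard in Section B and the use of bounded-variation directions follow Murphy (1994, 1995). The likelihood inequality in Section B is of the type used by van de Geer (1993). Piecewise constant directions appear in Geskus and Groeneboom (1997), and approximate score equations for constrained estimators in Nickl (2007) and Söhl (2015). Our lower bound is a regression analogue of Marshall's (1970) lemma. For the Grenander estimator, strict monotonicity is known to suffice for efficiency (Beare and Fang, 2017; Mukherjee and Sen, 2019).

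## 2. Method

### 2.1. Models and data likelihood

We describe one of $n$ independent subjects. Let $T$ and $D$ be the times to disease and death, and let $X(\cdot)$ be a $d$-dimensional external covariate. The frailty is $Z=e^{\sigma\varepsilon}$, where $\varepsilon$ is standard normal and independent of $X$. Write $e_\beta(t)=\exp\{\beta^\top X(t)\}$. Given $(X,Z)$, the times $D$ and $T$ are independent with survival functions $e^{-ZA(t)}$ and $e^{-ZB(t)}$, where
$$
A(t)=\int_0^t e_\gamma\,dV,\qquad B(t)=\int_0^t e_\beta\,d\Lambda .
$$
The parameter is $\psi=(\theta,V,\Lambda)$ with $\theta=(\beta,\gamma,\sigma^2)$. A subscript $0$ marks true values.

Death is censored at a time $C\le\tau$, giving $Y=\min(D,C)$ and $\Delta=I(D\le C)$. Diagnoses $\xi_1,\dots,\xi_N$ are made at times $Q_1<\dots<Q_N$, and $Q_0=0$. The pair $(Q,C)$ is independent of $(T,D,Z)$ given $X$. Given all these variables, the $\xi_j$ are independent Bernoulli variables with mean $p$ if $T\le Q_j$ and $1-q$ otherwise, where $p,q\in[0,1]$ are known. We observe $O=(X,Y,\Delta,Q,\xi)$ and call $(X,Q,C)$ the *design*.

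Put $b_l=B(Q_{l+1})-B(Q_l)$ and
$$
\pi_l=\prod_{j\le l}q^{1-\xi_j}(1-q)^{\xi_j}\prod_{j>l}p^{\xi_j}(1-p)^{1-\xi_j}.
$$
With $E_Z$ denoting integration over $Z$ alone, define
$$
L(\psi)=e_\gamma(Y)^\Delta E_Z\{Z^\Delta e^{-ZA(Y)}\Pi(Z)\},\qquad
\Pi(z)=\sum_{l<N}\pi_le^{-zB(Q_l)}(1-e^{-zb_l})+\pi_Ne^{-zB(Q_N)}. \tag{1}
$$
If $V\ll V_0$, the likelihood ratio of $\psi$ to $\psi_0$ given the design is
$$
r_\psi=\Big\{\frac{dV}{dV_0}(Y)\Big\}^\Delta\frac{L(\psi)}{L(\psi_0)}. \tag{2}
$$

### 2.2. Nonparametric maximum likelihood estimation

Let $\mathbb P_n$ and $\mathbb P$ be the empirical and true distributions. Call the set of observed monitoring times the *grid*. The NPMLE $\hat\psi$ maximizes
$$
\mathbb P_n[\Delta\log V\{Y\}+\log L(\psi)]
$$
over $\theta\in\Theta$ and nondecreasing step functions $V$ and $\Lambda$ starting at zero. Here $V$ jumps at the observed values of $Y$, and $\Lambda$ jumps on the grid. As in the proofs of DZW, we impose $\Lambda(\tau)\le M$.

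## 3. Asymptotic Theory

Let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation on $[0,\tau]$. A function of several time variables is *regular* if its $\|\cdot\|_{BV}$ norm in each of them is bounded uniformly over all its other arguments.

**Condition 1.** The set $\Theta\subset\mathbb R^{2d}\times[0,\infty)$ is compact and contains $\theta_0$ in its interior. The functions $V_0$ and $\Lambda_0$ are continuous, strictly increasing and zero at the origin, and $\Lambda_0(\tau)<M$.

**Condition 2.** The paths of $X$ are left-continuous, with $\|X\|_{BV}$ bounded by a constant. For no $\alpha\ne0$ is $\alpha^\top X(\cdot)$ almost surely equal to a nonrandom function on $[0,\tau]$.

**Condition 3.** For some $c_0>0$, $P(Y=\tau\mid X)>c_0$ almost surely.

**Condition 4.** We have $N\ge1$ and $Q_{l+1}-Q_l\ge\eta>0$ for $0\le l<N$. There is a finite measure $\mu$, whose support $\mathcal Q$ has maximum $\tau$, such that the intensity of the monitoring times given $X$ has a $\mu$-density bounded below by some $c(X)\in(0,1]$.

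**Condition 5.** $p+q\ne1$.

**Condition 6.** There are switching times $0=S_0<S_1<\dots<S_J\le S_{J+1}=\tau$ such that $X(0)=X^{(0)}(0)$ and $X=X^{(k)}$ on $(S_k,S_{k+1}]$, where
$$
X^{(k)}(t)=X^{(k)}(0)+\int_{[0,t)}\dot X^{(k)}\,d\mu .
$$
The variables $J\ge 0$, $|X^{(k)}(0)|$ and $\|\dot X^{(k)}\|_{BV}$ are bounded. Given $U=(N,J,C,X^{(0)},\dots,X^{(J)})$, the vector $(Q_1,\dots,Q_N,S_1,\dots,S_J)$ has a regular density with respect to $\mu^{N+J}$.

Conditions 1–5 are those of DZW. We read the bound on $X$ as uniform and the positivity of the monitoring densities as a lower bound on the intensity, as their proof does. We drop their differentiability requirements.

Condition 6 is additional, and Section E shows that the theorem fails if it is simply omitted. DZW state their Condition 4 for a finite support $\mathcal Q$. In that case, with $\mu$ the counting measure and $J=0$, Condition 6 says only that $X$ is constant up to the first support point and between consecutive ones. DZW also allow continuous monitoring times. For these, Condition 6 admits fixed covariates, smooth paths and jumps at random times, much like condition (C2) of Zeng, Mao and Lin (2016). It concerns the joint law of all the visits because (1) involves all of them.

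Let $\rho$ be the sum of the variation measure $|dX|$ and unit masses at $Q_1,\dots,Q_N$. Its total mass is bounded, and Condition 6 implies
$$
E\rho\le c\,\mu\quad\text{for some constant }c. \tag{3}
$$
Outside Lemma S3, this is the only consequence of Condition 6 that we use.

For an increment $\zeta=(a,G,H)$ of $(\theta,V,\Lambda)$, let $\|\zeta\|=|a|+\|G\|_\infty+\|H\|_\mu$, where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$.

**Lemma 1.** *Under Conditions 1–6, for each $M'$ there is a constant $c$ such that*
$$
\|\psi-\psi_0\|^2\le c\,\mathbb P(r_\psi-1)^2
$$
*whenever $\theta\in\Theta$, $V\ll V_0$ and $V(\tau)+\Lambda(\tau)\le M'$.*

Lemma 1 is a quantitative form of identifiability. Both theorems rest on it.

**Theorem 2.** *Under Conditions 1–6, $\|\hat\psi-\psi_0\|=o_p(n^{-1/4})$.*

**Theorem 3.** *Under Conditions 1–6, $\hat\theta-\theta_0=\mathbb P_n\varphi+o_p(n^{-1/2})$, where $\varphi$ is the efficient influence function for $\theta$. Hence $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal with mean zero. Its limiting covariance matrix is nonsingular and equals the semiparametric efficiency bound.*

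The proofs are in Sections A–C of the Supplementary Material, with supporting lemmas in Section D.

## 4. Discussion

The proof uses the order of the values of $\Lambda_0$ rather than its derivative. It therefore allows the hazard to vanish at some times and the least favorable direction to be discontinuous. It requires no atom of the monitoring distribution at $\tau$ and no uniform consistency of $\hat\Lambda$. It also shows that $\hat V$ and $\int_0^\cdot\hat\Lambda\,d\mu$ converge uniformly at rate $n^{-1/2}$.

There are two limits to the result. First, we do not claim that Condition 6 is the weakest repair. Section E shows that (3) alone suffices whenever the smooth least favorable direction asserted by DZW exists. Second, we treat the estimator defined in their Section 3.2. We do not treat the postmortem extension in their Section 3.3, whose scores are unbounded for early deaths.

# Supplementary Material

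We use $\sigma$ in place of $\sigma^2$ as the last coordinate of $\theta$. Since $\sigma_0>0$ and $\Theta$ is compact, this changes none of the assertions. The symbol $\lesssim$ means inequality up to a nonrandom constant that does not depend on $n$.

For left-continuous $f$ of bounded variation, integration by parts gives
$$
\int_0^tf\,dH=f(t)H(t)-\int_{[0,t)}H\,df. \tag{4}
$$
We take (4) as the definition for general $H$. If $f(t)$ is a smooth function of $X(t)$, then (3), (4) and the Cauchy–Schwarz inequality give
$$
\Big|\int_0^{Q_j}f\,dH\Big|\lesssim\int|H|\,d\rho,\qquad \mathbb P\Big(\int|H|\,d\rho\Big)^2\lesssim\|H\|_\mu^2. \tag{5}
$$

Because $Z$ has all moments, $L$ is a smooth function of $\sigma$, $e_\gamma(Y)$, $A(Y)\ge0$ and the $b_l\ge0$. Since $N\le\tau/\eta$, the vector $(\pi_l)$ takes finitely many values, and it is almost surely nonzero. Also $\Lambda_0(Q_{l+1})-\Lambda_0(Q_l)\gtrsim1$. Hence
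$$
L(\psi)\gtrsim1\quad\text{if } V(\tau)\lesssim1\text{ and }\Lambda=\Lambda_0\text{ at }Q_1,\dots,Q_N. \tag{6}
$$

For a function $H$, let $\tilde H$ be the right-continuous step function that starts at zero, jumps only on the grid, and equals $H$ there. We write $\tilde\Lambda$ for this version of $\Lambda_0$.

## A. Proof of Lemma 1

Let $\chi^2=\mathbb P(r_\psi-1)^2$. For bounded $f(O)$, the conditional means given the design under $\psi$ and $\psi_0$ differ by $E\{f(r_\psi-1)\mid X,Q,C\}$. This difference has $L_2$ norm $\lesssim\chi$.

Put $\mathcal L_\sigma(x)=E_Ze^{-xZ}$ and $\xi_j^*=(p-\xi_j)/(p+q-1)$, which is conditionally unbiased for $I(T>Q_j)$. The conditional means of $\xi_j^*$, $I(Y\ge t)$ and $\xi_1^*I(Y=\tau)$ are
$$
\mathcal L_\sigma\{B(Q_j)\},\qquad \mathcal L_\sigma\{A(t)\},\qquad \mathcal L_\sigma\{A(\tau)+B(Q_1)\}, \tag{7}
$$
the last two on $\{C=\tau\}$. Each is therefore within $O(\chi)$ of its true value in $L_2$, on that event for the last two.

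**Step 1: the random effect.** Define the copula $\mathcal C_\sigma(u,v)=\mathcal L_\sigma(x+y)$, where $u=\mathcal L_\sigma(x)$ and $v=\mathcal L_\sigma(y)$. It is symmetric, and $\partial_u\mathcal C_\sigma=\mathcal L_\sigma'(x+y)/\mathcal L_\sigma'(x)\in(0,1]$. Let
$$
k(x)=\frac{E_Z(\varepsilon Ze^{-xZ})}{E_Z(Ze^{-xZ})}.
$$
Then $-k'(x)$ is the covariance of $\varepsilon$ and $e^{\sigma\varepsilon}$ under a tilted law, so $k$ is strictly decreasing when $\sigma>0$. Since $\partial_\sigma\mathcal L_\sigma(x)=xk(x)\mathcal L_\sigma'(x)$, holding $u$ fixed gives $\partial_\sigma x=-xk(x)$. Thus, for $\sigma,x,y>0$,
$$
\partial_\sigma\mathcal C_\sigma(u,v)=|\mathcal L_\sigma'(x+y)|\,\big[x\{k(x)-k(x+y)\}+y\{k(y)-k(x+y)\}\big]>0 .
$$

Let $u_0=\mathcal L_{\sigma_0}\{A_0(\tau)\}$, $v_0=\mathcal L_{\sigma_0}\{B_0(Q_1)\}$ and $\Phi(s)=E\{I(C=\tau)\,\mathcal C_s(u_0,v_0)\}$. The function $\Phi$ is strictly increasing, and its lower derivative at $\sigma_0$ is positive by Fatou's lemma. The third quantity in (7) is $\mathcal C_\sigma$ evaluated at the first two, with $j=1$ and $t=\tau$. As $\mathcal C_\sigma$ is Lipschitz,
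$$
|\sigma-\sigma_0|\lesssim|\Phi(\sigma)-\Phi(\sigma_0)|\lesssim\chi .
$$
Since $|\mathcal L_\sigma'|\gtrsim1$ on bounded sets, (7) and Conditions 3 and 4 now give
$$
\sup_tE\{A(t)-A_0(t)\}^2+E\{c(X)\|B-B_0\|_\mu^2\}\lesssim\chi^2. \tag{8}
$$

**Step 2: the coefficients and hazards.** Let $E'$ be expectation under the law of $X$ reweighted by $c(X)/Ec(X)$, and let $\|f\|'=(E'\|f\|_\mu^2)^{1/2}$. Put $\bar e_\beta=E'e_\beta$, $f_\beta=e_\beta/\bar e_\beta$ and $\bar B=E'B$. Then
$$
dB=f_\beta\,d\bar B,\qquad d\Lambda=d\bar B/\bar e_\beta,\qquad \|\bar B-\bar B_0\|_\mu\lesssim\chi,
$$
the last by (8) and Jensen's inequality. Consider
$$
\Gamma_\beta(t)=\int_0^t(f_\beta-f_{\beta_0})\,d\bar B_0=(B-B_0)(t)-\int_0^tf_\beta\,d(\bar B-\bar B_0).
$$
By (3), $|d\bar e_\beta|\lesssim\mu$ and $|df_\beta|\lesssim\rho+\mu$. The second expression, with (4), (5) and (8), gives $\|\Gamma_\beta\|'\lesssim\chi$. The first expression is a smooth function of $\beta$ alone.

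Suppose $\|\Gamma_\beta\|'=0$. Almost surely, the continuous function $\Gamma_\beta$ vanishes on $\mathcal Q\cup\{0\}$. Across each gap of this set $X$ is constant by (3), so $\Gamma_\beta$ is monotone there and vanishes too. Left-continuity gives $f_\beta=f_{\beta_0}$ on $(0,\tau]$, and also at $0$ because $\mu\{0\}=0$. Hence $(\beta-\beta_0)^\top X$ is nonrandom, and $\beta=\beta_0$.

The derivative of $\Gamma_\beta$ at $\beta_0$ in direction $\alpha$ has integrand $f_{\beta_0}\{\alpha^\top X-E'(f_{\beta_0}\alpha^\top X)\}$. By the same argument, it vanishes only for $\alpha=0$. Compactness of $\Theta$ therefore yields
$$
|\beta-\beta_0|\lesssim\|\Gamma_\beta\|'\lesssim\chi .
$$
Applying (4) to $d\Lambda=d\bar B/\bar e_\beta$ gives $\|\Lambda-\Lambda_0\|_\mu\lesssim\chi$.

Replacing $B$ by $A$ gives $|\gamma-\gamma_0|\lesssim\chi$. Here (8) bounds $E'(A-A_0)$ uniformly, so (4) gives $\|V-V_0\|_\infty\lesssim\chi$. ∎

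## B. Proof of Theorem 2

Let $Z_\psi=-\partial\log L/\partial A(Y)$, the posterior mean of $Z$, and put
$$
F_n(t)=\mathbb P_n\{\Delta I(Y\le t)\},\qquad R_{n,\psi}(t)=\mathbb P_n\{I(Y\ge t)e_\gamma(t)Z_\psi\}.
$$
Write $\hat R=R_{n,\hat\psi}$ and $R_n=R_{n,\psi_0}$. Let $F$ and $R_0$ be the expectations of $F_n$ and $R_n$. The hazard model for death gives $dF=R_0\,dV_0$.

From now on we work on the event of Lemma S2, whose probability tends to one. On it, $d\hat V=dF_n/\hat R$, and $\hat R$, $R_n$ and $R_0$ are bounded in $\|\cdot\|_{BV}$ and bounded away from zero.

Define a continuous version of $\hat V$ and a discrete version of $V_0$ by
$$
d\check V=dF/\hat R,\qquad dV_n=dF_n/R_0 .
$$
By Lemma S1(a), $\|\hat V-\check V\|_\infty=O_p(n^{-1/2})$. Let $\check\psi=(\hat\theta,\check V,\hat\Lambda)$ and $r=r_{\check\psi}$. We show that $\check\psi$ has nearly as high a likelihood as the truth.

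Comparing $\hat\psi$ with $(\theta_0,V_n,\tilde\Lambda)$ gives
$$
\mathbb P_n\Big[\Delta\log\frac{R_0}{\hat R}(Y)+\log L(\hat\psi)\Big]\ge\mathbb P_n\log L(\theta_0,V_n,\tilde\Lambda)=\mathbb P_n\log L(\theta_0,V_n,\Lambda_0)+o_p(n^{-1/2}). \tag{9}
$$
For the last step, (5) and (6) bound the error by a multiple of $\mathbb P_n\int(\Lambda_0-\tilde\Lambda)\,d\rho$. This is $o_p(n^{-1/2})$ by (3) and Lemma S1.

As the logarithm of a Laplace transform, $\log L$ is convex in $A(Y)$. Its tangent lines at $\hat\psi$ and $\psi_0$ give
$$
\begin{aligned}
\mathbb P_n\log L(\check\psi)&\ge\mathbb P_n\log L(\hat\psi)-\int\hat R\,d(\check V-\hat V),\\
\mathbb P_n\log L(\theta_0,V_n,\Lambda_0)&\ge\mathbb P_n\log L(\psi_0)-\int R_n\,d(V_n-V_0).
\end{aligned}
$$
Add these to (9) and use $d\check V/dV_0=R_0/\hat R$. The result is
$$
\mathbb P_n\log r\ge\int(1-R_n/R_0)\,d(F_n-F)+o_p(n^{-1/2})=o_p(n^{-1/2}),
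$$
by Lemma S1(a), since $E\int(R_n-R_0)^2dF=O(n^{-1})$.

The ratio $r$ is bounded, so $\log r\le f_n:=(r-1)-c(r-1)^2$ for some constant $c>0$. Since $\mathbb Pr=1$,
$$
\mathbb Pf_n^2\lesssim c\,\mathbb P(r-1)^2=-\mathbb Pf_n\le(\mathbb P_n-\mathbb P)f_n+o_p(n^{-1/2}).
$$
The first assertion of Lemma S1(a) shows that $\mathbb Pf_n^2=o_p(1)$. The second then shows that $\mathbb P(r-1)^2=o_p(n^{-1/2})$. Lemma 1 applied to $\check\psi$, with the bound on $\hat V-\check V$, completes the proof. ∎

## C. Proof of Theorem 3

A *direction* is a triple $h=(a,g,H)$. We regard it as one function on the disjoint union of $\{1,\dots,2d+1\}$ and two copies of $[0,\tau]$. Let $m$ be the measure that equals counting measure, $dV_0$ and $\mu$ on these three pieces. We abbreviate $(0,0,H)$ to $H$.

Call $h$ *admissible* if $g$ is bounded and $H=\phi\circ\Lambda_0$ for a Lipschitz $\phi$ with $\phi(0)=0$. These directions give the submodels in which $dV_0$ and $d\Lambda_0$ are multiplied by bounded perturbations. They are dense in $L_2(m)$, because $\Lambda_0$ is continuous and strictly increasing and $\mu\{0\}=0$.

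Let $\dot L_\psi[h]$ be the derivative of $L$ at $\epsilon=0$ along $(\theta+\epsilon a,\ \int(1+\epsilon g)\,dV,\ \Lambda+\epsilon H)$. Define
$$
\ell_\psi[h]=\Delta g(Y)+\frac{\dot L_\psi[h]}{\max\{L(\psi),c_1\}},\qquad \ell=\ell_{\psi_0},\qquad \Psi_n[h]=\mathbb P_n\ell_{\hat\psi}[h].
$$
The constant $c_1>0$ is chosen in Step 1 and is less than half the lower bound on $L(\psi_0)$. Thus $\ell[h]$ is the ordinary score. The truncation is needed only when $p$ or $q$ equals $0$ or $1$.

For $\zeta=(a,G,H)$ and $u=(u_1,u_2,u_3)$, put
$$
\langle\zeta,u\rangle=a^\top u_1+\int u_2\,dG+\int u_3H\,d\mu,\qquad
\|\zeta\|_*=\sup_{\|u\|_{BV}\le1}|\langle\zeta,u\rangle|\lesssim\|\zeta\| .
$$
Let $\hat\zeta=\hat\psi-\psi_0$. Lemma S3 writes the information operator as $\mathcal Ih=wh+\mathcal Kh$. Lemma S4 gives, uniformly over $\|h\|_{BV}\le1$,
$$
\Psi_n[h]=\mathbb P_n\ell[h]-\langle\hat\zeta,\mathcal Ih\rangle+o_p(n^{-1/2}). \tag{10}
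$$
Steps 1 and 2 show that, with the same uniformity,
$$
\Psi_n[h]=o_p(n^{-1/2}+\|\hat\zeta\|_*). \tag{11}
$$

**Step 1: the Kuhn–Tucker conditions.** The untruncated average score is
$$
\Psi_n^\circ[h]=\Psi_n[h]+\mathbb P_n(\omega\dot L_{\hat\psi}[h]),\qquad \omega=\{1/L(\hat\psi)-1/c_1\}^+ .
$$
With probability tending to one $\hat\theta$ is interior, and then $\Psi_n^\circ[(a,g,0)]=0$. The constraints on the jumps of $\Lambda$ are linear. Hence there is a multiplier $\kappa\ge0$, with $\kappa\{M-\hat\Lambda(\tau)\}=0$, such that
$$
\Psi_n^\circ[H]\le\kappa H(\tau) \tag{12}
$$
for every nondecreasing step function $H$ on the grid that starts at zero. Equality holds if $H$ jumps only where $\hat\Lambda$ does.

For small $c_1$, every sampled subject with $L(\hat\psi)<c_1$ satisfies $\dot L_{\hat\psi}[\tilde\Lambda-\hat\Lambda]\ge c_1$. To see this, let $\tilde b_l\gtrsim1$ be the increments $b_l$ computed from $(\hat\beta,\tilde\Lambda)$. Both $L$ and this derivative $\dot L$ are continuous functions of finitely many arguments ranging over a compact set. Where $L=0$, formula (1) forces $\pi_N=0$ and $\pi_lb_l=0$ for all $l<N$. There the derivative of $\Pi(z)$ is $\sum_{l<N}\pi_lz\tilde b_le^{-zB(Q_l)}>0$. So $\max(L,\dot L)$ has a positive minimum, and we take $c_1$ below it.

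Apply (12) to $\tilde\Lambda$ and, with equality, to $\hat\Lambda$. Subtracting gives
$$
\kappa\{M-\Lambda_0(\tau)\}+c_1\mathbb P_n\omega\le\Psi_n[\hat\Lambda-\tilde\Lambda]=o_p(n^{-1/2}),
$$
by Theorem 2 and Lemmas S1(b) and S4(b). Thus $\kappa$ and $\Psi_n^\circ[h]-\Psi_n[h]$ are $o_p(n^{-1/2})$, uniformly over $\|h\|_{BV}\le1$. This proves (11) for the directions $(a,g,0)$.

**Step 2: monotone directions.** By the Jordan decomposition, it remains to treat nondecreasing $H:[0,\tau]\to[0,1]$. All bounds below are uniform over such $H$. Lemmas S1(b) and S4(b), with (12), give the upper bound
$$
\Psi_n[H]=\Psi_n[\tilde H]+o_p(n^{-1/2})\le o_p(n^{-1/2}). \tag{13}
$$

For the lower bound, call the level sets of $\hat\Lambda$ *blocks*. Set $\bar H=0$ on the block where $\hat\Lambda=0$. On every other block, let $\bar H$ be the average of $H$ with respect to $w\,d\mu$, or any value of $H$ on the block if the block is $\mu$-null. Then $\bar H$ is nondecreasing and jumps only where $\hat\Lambda$ does. Equality in (12) gives $\Psi_n[\bar H]=o_p(n^{-1/2})$.

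We next check that $\sup_H\|H-\bar H\|_\mu=o_p(1)$. The map $H\mapsto\bar H$ is the orthogonal projection in $L_2(w\,d\mu)$ onto the functions $\phi\circ\hat\Lambda$ with $\phi(0)=0$. A fixed admissible function $\phi\circ\Lambda_0$ lies within $O(\|\hat\Lambda-\Lambda_0\|_\mu)=o_p(1)$ of this space. Admissible functions are dense, projections are contractions, and our class of monotone functions is totally bounded in $L_2(\mu)$. The claim follows.

On each block $\hat\Lambda$ is constant, and the nondecreasing functions $H$ and $\Lambda_0$ have nonnegative covariance. On the zero block, $H\Lambda_0\ge0$. Summing over blocks gives
$$
\int w(H-\bar H)(\hat\Lambda-\Lambda_0)\,d\mu=-\int w(H-\bar H)\Lambda_0\,d\mu\le0 .
$$
By Lemma S3, therefore,
$$
\langle\hat\zeta,\mathcal I(H-\bar H)\rangle\le\|\hat\zeta\|_*\|\mathcal K(H-\bar H)\|_{BV}=o_p(1)\|\hat\zeta\|_* .
$$
Also $\mathbb P_n\ell[H-\bar H]=o_p(n^{-1/2})$ by Lemma S1(a), since scores have mean zero. Now (10) yields
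$$
\Psi_n[H]=\Psi_n[\bar H]+\Psi_n[H-\bar H]\ge-o_p(n^{-1/2}+\|\hat\zeta\|_*).
$$
Together with (13), this proves (11).

**Step 3: conclusion.** Take $h=\mathcal I^{-1}u$ in (10) and (11), as Lemma S3 allows. Uniformly over $\|u\|_{BV}\le1$,
$$
\langle\hat\zeta,u\rangle=\mathbb P_n\ell[\mathcal I^{-1}u]+o_p(n^{-1/2}+\|\hat\zeta\|_*).
$$
Taking suprema and using Lemma S1(a) shows that $\|\hat\zeta\|_*=O_p(n^{-1/2})$. The remainder is therefore $o_p(n^{-1/2})$.

Let $u^{(k)}$ select the $k$th coordinate of $\theta$, and put $\varphi_k=\ell[\mathcal I^{-1}u^{(k)}]$. Then $\hat\theta-\theta_0=\mathbb P_n\varphi+o_p(n^{-1/2})$, and the central limit theorem applies.

Each $\varphi_k$ lies in the closure of the admissible scores, and $\mathbb P(\varphi\,\ell[h])=a$ for every $h=(a,g,H)$. These two properties define the efficient influence function (van der Vaart, 1998, Section 25.3). The second also shows that $\mathbb P\varphi\varphi^\top$ is nonsingular. Since $\varphi$ has mean zero given the design, an unknown design distribution does not change the bound. ∎

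## D. Useful Lemmas

**Lemma S1.** *(a) Let $\{f_{\alpha,G}\}$ be a uniformly bounded class, indexed by a bounded Euclidean vector $\alpha$ and a vector of functions $G$ with $\|G\|_{BV}\lesssim1$. Suppose that*
$$
|f_{\alpha,G}-f_{\alpha',G'}|\lesssim|\alpha-\alpha'|+|G-G'|(Y)+\int|G-G'|\,d\rho .
$$
*For any data-dependent member $f_n$, $(\mathbb P_n-\mathbb P)f_n=O_p(n^{-1/2})$. If $\mathbb Pf_n^2=o_p(1)$, then $(\mathbb P_n-\mathbb P)f_n=o_p(n^{-1/2})$.*

*(b) Uniformly over nondecreasing $H:[0,\tau]\to[0,1]$,*
$$
\|H-\tilde H\|_\mu^2\le\int(H-\tilde H)\,d\mu=o_p(n^{-1/2}).
$$

By (4), part (a) covers every class used in this paper. For $r_\psi$ take $G=(dV/dV_0,V,\Lambda)$, and for $\ell_\psi[h]$ take $G=(g,V,\int g\,dV,\Lambda,H)$. Uniform versions follow by choosing $f_n$ to nearly attain the supremum in question.

**Proof.** (a) Monotone functions with values in $[0,1]$ have bracketing entropy $O(1/\epsilon)$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to the monotone parts of $G$ and the normalized sum of $E\rho$ and the law of $Y$. Since $\rho$ has bounded mass, the class has bracketing entropy $O(1/\epsilon)$ in $L_2(\mathbb P)$. A class with a finite bracketing integral is Donsker, and the two assertions are the resulting tightness and asymptotic equicontinuity (van der Vaart, 1998, Theorem 19.5 and Lemma 19.24).

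(b) Let $I_n$ be an interval of largest $\mu$-measure that contains no grid point. The integral is at most $\mu(I_n)$, because the increments of $H$ sum to at most one. For $f_n=\sum_jI(Q_j\in I_n)$ we have $\mathbb P_nf_n=0$, so Condition 4 gives
$$
\mu(I_n)+\mathbb Pf_n^2\lesssim\mathbb Pf_n=-(\mathbb P_n-\mathbb P)f_n .
$$
Apply the two assertions of (a) in turn. ∎

**Lemma S2.** *The NPMLE exists and satisfies $d\hat V=dF_n/\hat R$. On the event $\mathbb P_nI(Y=\tau)\ge c_0$, we have $\hat V(\tau)\lesssim1$, and each $R\in\{\hat R,R_n,R_0\}$ satisfies $R\gtrsim1$ and $\|R\|_{BV}\lesssim1$.*

**Proof.** A jump of $V$ at a time without a death only lowers the likelihood. Each factor $V\{Y\}^\Delta L$ is at most a multiple of $E_Z[(ZV\{Y\})^\Delta e^{-cZV\{Y\}}]$ for some $c>0$. This is bounded, and for $\Delta=1$ it tends to zero as $V\{Y\}\to\infty$, uniformly in $\sigma$. So a maximum exists, and it is positive by (6). Differentiating in the jumps of $V$ gives $d\hat V=dF_n/\hat R$.

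The posterior law of $Z$ has weight $z^\Delta e^{-zA(Y)}\Pi(z)$ relative to the prior. By (1), $\Pi(z)/z$ is nonincreasing and $e^{zB(Q_N)}\Pi(z)$ is nondecreasing. Chebyshev's covariance inequality gives
$$
z_\sigma(x)\le Z_\psi\le\frac{E_ZZ^3}{E_ZZ^2},\qquad\text{where } z_\sigma(x)=\frac{E_Z(Ze^{-xZ})}{E_Ze^{-xZ}},\quad x=A(Y)+B(Q_N). \tag{14}
$$
Under the law tilted by $e^{-xZ}$, Gaussian integration by parts shows that $\log Z$ has mean $-\sigma^2y$, where $y=xz_\sigma(x)$. Jensen's inequality gives $z_\sigma(x)\ge e^{-\sigma^2y}$, so $x\le ye^{\sigma^2y}$.

Now $\mathbb P_n\{\hat A(Y)Z_{\hat\psi}\}=\int\hat R\,d\hat V\le1$. Some subject with $Y=\tau$ therefore has $\hat A(\tau)Z_{\hat\psi}\le1/c_0$. For this subject $y\lesssim1$, by (14) and $\hat\Lambda(\tau)\le M$. Hence $\hat V(\tau)\lesssim x\lesssim1$.

By (14), $Z_{\hat\psi}$ and $Z_{\psi_0}$ are now bounded above and away from zero for all subjects. Conditions 2 and 3 give the assertions about $R$. ∎

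**Lemma S3.** *There are a function $w\gtrsim1$ of bounded variation and a linear operator $\mathcal K$ with $\|\mathcal Kh\|_{BV}\lesssim\|h\|_{L_2(m)}$, such that $\mathcal Ih=wh+\mathcal Kh$ satisfies*
$$
\mathbb P(\ell[h]\,\ell[h'])=\int h'\,\mathcal Ih\,dm .
$$
*For every $u$ of bounded variation, the equation $\mathcal Ih=u$ has a solution with $\|h\|_{BV}\lesssim\|u\|_{BV}$.*

**Proof.** By Condition 6, $de_{\beta_0}$ consists of point masses at the switching times and a part with a regular $\mu$-density. On $[S_k,S_{k+1})$ this density is
$$
\beta_0^\top\dot X^{(k)}(t)\int_0^1\exp\big[\beta_0^\top\{(1-v)X^{(k)}(t)+vX^{(k)}(t+)\}\big]\,dv .
$$
List the monitoring and switching times as $t_1,\dots,t_{N+J}$. By (4),
$$
\ell[h]=\Delta g(Y)+\sum_iz_iH(t_i)+a^\top y_0+\int y_1(t)g(t)\,dV_0(t)+\int y_2(t)H(t)\,d\mu(t). \tag{15}
$$
The coefficients $z_i,y_0,y_1,y_2$ are regular in $(t,Y,t_1,\dots,t_{N+J})$, uniformly in $(U,\Delta,\xi)$. Indeed, they are built from the $X^{(k)}$, the $\dot X^{(k)}$ and indicators of inequalities between times. The operations used are sums, products, Lipschitz maps and integration against finite measures, all of which preserve regularity.

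Given $U$, the joint density of $(t_1,\dots,t_{N+J},\xi,Y)$ on $\{\Delta=1\}$ is the density in Condition 6 times $L(\psi_0)I(Y\le C)$, with $dV_0$ dominating $Y$. On $\{\Delta=0\}$ we have $Y=C$, and the remaining variables have the density in Condition 6 times $L(\psi_0)$. Both densities are regular.

Multiply (15) by its counterpart for $h'$ and take expectations, integrating out every variable at which neither $h$ nor $h'$ is evaluated. The products $\Delta g(Y)g'(Y)$ and $z_i^2H(t_i)H'(t_i)$ contribute $\int whh'\,dm$, with $w$ of bounded variation. All other products contribute $\iint K(s,t)h'(s)h(t)\,dm(s)\,dm(t)$, with $K$ regular. On the Euclidean coordinates, set $w=1$ and subtract the identity matrix from $K$. The operator $\mathcal K$ with kernel $K$ has the stated bound.

On the $g$-component, $w=R_0\gtrsim1$. On the $H$-component, the coefficient of $H(Q_j)$ is $e_{\beta_0}(Q_j)\,\partial\log L/\partial B(Q_j)$. Differentiating the first mean in (7) gives
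$$
E\Big\{\xi_j^*\,\frac{\partial\log L}{\partial B(Q_j)}\,\Big|\,X,Q,C\Big\}=\mathcal L_{\sigma_0}'\{B_0(Q_j)\}.
$$
By the Cauchy–Schwarz inequality, this coefficient has conditional second moment $\gtrsim1$. Condition 4 then gives $w\ge c$ almost everywhere for some $c>0$. We replace $w$ by $\max(w,c)$.

To invert $\mathcal I$, take $h$ admissible and $\zeta=(a,\int g\,dV_0,H)$. Apply Lemma 1 to $\psi_0+\epsilon\zeta$ and let $\epsilon\to0$. This gives $\|\zeta\|^2\lesssim\mathbb P\ell[h]^2$. By (4) and (5), $\mathbb P\{\ell[h]-\Delta g(Y)\}^2\lesssim\|\zeta\|^2$, so $\int g^2R_0\,dV_0\lesssim\mathbb P\ell[h]^2$ as well. Therefore
$$
\|h\|_{L_2(m)}^2\lesssim\mathbb P\ell[h]^2\lesssim\|h\|_{L_2(m)}^2 ,
$$
and by density this holds throughout $L_2(m)$. The Riesz representation theorem solves $\mathcal Ih=u$ with $\|h\|_{L_2(m)}\lesssim\|u\|_{L_2(m)}$. The version $h=(u-\mathcal Kh)/w$ solves the equation pointwise and has the required variation bound. ∎

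**Lemma S4.** *(a) Expansion (10) holds. (b) If $\|H_n\|_{BV}\lesssim1$ and $\|H_n\|_\mu=o_p(n^{-1/4})$, then $\Psi_n[H_n]=o_p(n^{-1/2})$.*

**Proof.** For $\zeta=\psi-\psi_0$, put
$$
|\zeta|_O=|\theta-\theta_0|+\|V-V_0\|_\infty+\int|\Lambda-\Lambda_0|\,d\rho ,
$$
so that $\mathbb P|\zeta|_O^2\lesssim\|\zeta\|^2$ by (5). The score $\ell_\psi[h]$ is a Lipschitz function of $\theta$ and finitely many integrals against $V$ and $\Lambda$. It is smooth in a fixed neighborhood of their true values.

(a) By (4) and Taylor's formula, $\ell_\psi[h]-\ell[h]$ is the sum of a term linear in $\zeta$, of size $O(|\zeta|_O)$, and a remainder $O(|\zeta|_O^2)$. These bounds are uniform over $\|h\|_{BV}\le1$ and bounded $\psi$. Theorem 2 and Lemma S1(a) give
$$
\Psi_n[h]=\mathbb P_n\ell[h]-\mathcal M_h\hat\zeta+o_p(n^{-1/2}), \tag{16}
$$
where $\mathcal M_h$ is linear and $|\mathcal M_h\zeta|\lesssim\|\zeta\|$.

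To identify $\mathcal M_h$, let $\zeta=(a',\int g'\,dV_0,H')$ with $h'=(a',g',H')$ admissible. Differentiating the identity $\mathbb P(r_\psi\ell_\psi[h])=0$ along $\psi_0+\epsilon\zeta$ gives
$$
\mathcal M_h\zeta=\mathbb P(\ell[h']\,\ell[h])=\langle\zeta,\mathcal Ih\rangle .
$$
Both sides are bounded functionals for $\|\cdot\|$. Death times are almost surely distinct, so the jumps of $\hat V$ are $O(n^{-1})$ by Lemma S2. Every continuous function vanishing at zero is a uniform limit of functions $\int g'\,dV_0$. Hence $\hat\zeta$ is within $O(n^{-1})$ of some such $\zeta$, and (10) follows.

(b) We have $|\ell_{\hat\psi}[H]|\lesssim\int|H|\,d\rho$ and $|\ell_{\hat\psi}[H]-\ell[H]|\lesssim|\hat\zeta|_O\int|H|\,d\rho$. The first bound and Lemma S1(a) give $(\mathbb P_n-\mathbb P)\ell_{\hat\psi}[H_n]=o_p(n^{-1/2})$. The second gives $|\mathbb P\ell_{\hat\psi}[H_n]|\lesssim\|\hat\zeta\|\,\|H_n\|_\mu=o_p(n^{-1/2})$. ∎

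## E. Additional Results on Condition 6

Both examples below satisfy Conditions 1–5. Take $d=N=1$, $C=\tau$, $V_0(t)=\Lambda_0(t)=t$, $\beta_0=1$ and a rectangular $\Theta$. Let $W$ be a Bernoulli$(1/2)$ variable.

**Example 1 (finite support).** Let $Q_1=\tau$ and $X(t)=W\,I(t\le\tau/2)$. A step function on the grid gives $B(Q_1)=e^{\beta X(\tau)}\Lambda\{\tau\}=\Lambda\{\tau\}$. The nonparametric likelihood is then free of $\beta$. Every value of $\beta$ is a maximizer, so even consistency fails.

**Example 2 (continuous monitoring).** Let $Q_1$ be uniform on $[\eta,\tau]$, independently of $W$, and let $X(t)=W\phi(t)$. Here $\phi$ is continuous, zero on $[0,\eta]$, and strictly increasing and singular on $[\eta,\tau]$.

Since $d\phi$ has full support in $[\eta,\tau]$, there are step functions $G_k\ge0$ with $G_k\,d\phi\to\phi\,dt$ weakly. Since $d\phi\perp dt$, there are Lipschitz functions $H_k\ge0$ with $H_k(0)=0$ such that $H_k-G_k\to0$ in $L_2(d\phi)$ and $H_k\to0$ in $L_2(dt)$. Perturb $\beta$ in direction $1$ and $\Lambda$ in direction $H_k$. By (4), the derivative of $B(t)$ is
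$$
e^{W\phi(t)}H_k(t)+W\int_0^te^{W\phi(s)}\{\phi(s)\,ds-H_k(s)\,d\phi(s)\},
$$
which tends to zero in $L_2(dt)$. The score for $\beta$ thus lies in the closure of the nuisance scores. Its efficient information is zero, and no normal limit can attain the efficiency bound.

**When a smooth least favorable direction exists.** Assume only Conditions 1–5 and (3). Suppose, as DZW assert, that the efficient information is nonsingular and the least favorable perturbations of $dV_0$ and $d\Lambda_0$ are continuously differentiable. Then $\varphi_k=\ell[h^*]$ for an admissible $h^*=(a^*,g^*,H^*)$ of bounded variation. Theorem 3 follows without Lemma S3, as follows.

For a small fixed $\epsilon>0$, both $\Lambda_0\pm\epsilon H^*$ are nondecreasing, so (13) gives $\Psi_n[\Lambda_0\pm\epsilon H^*]\le o_p(n^{-1/2})$. Lemma S4(b) and equality in (12) give
$$
\Psi_n[\Lambda_0]=\Psi_n[\hat\Lambda]+o_p(n^{-1/2})=o_p(n^{-1/2}).
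$$
Hence $\Psi_n[h^*]=o_p(n^{-1/2})$. The argument following (16) gives $\mathcal M_{h^*}\hat\zeta=\hat\theta_k-\theta_{0k}+O(n^{-1})$, so (16) is the required expansion.
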